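\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Wloc}{W^{1,2,\infty}_{\mathrm{loc}}}

\title{Optimal regularity for Dynkin games\\ with incomplete information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
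\maketitle

\begin{abstract}
We study zero-sum stopping games on a finite horizon in which both players observe a diffusion and each has private information about the payoffs. This information is independent of the diffusion and otherwise arbitrary. The data are bounded and Lipschitz, and the payoffs are ordered. We prove that the time derivative and the second space derivatives of the value are locally bounded in every region where the diffusion is nondegenerate, the lower payoff is semiconvex and the upper payoff is semiconcave. The bounds do not depend on the information structure, and the regularity is optimal. In such a region the value solves a variational inequality almost everywhere. When the conditions hold everywhere, it is the only strong solution. In particular, under these conditions the viscosity solution obtained by Gr\"un for one informed player is a strong solution and satisfies smooth fit.
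\end{abstract}

\section{Introduction}

This paper is about the smoothness of the value of a Dynkin game with incomplete information. Two players watch a diffusion up to a time $T$, and either of them may end the game earlier. The first player then pays the second an amount which depends on who has stopped, on the state of the diffusion and on a scenario drawn at the outset. Each player knows something about the scenario and may learn more as time passes. Since the decision to continue is itself a signal, the players have reason to stop at random.

The model goes back to the repeated games of Aumann and Maschler \cite{AM} and the stochastic differential games of Cardaliaguet and Rainer \cite{CR}. For stopping games it was introduced by Gr\"un \cite{G}, with finitely many scenarios, one player who knows the scenario and one who does not. Her main theorem states that the value exists and is the unique viscosity solution of a double obstacle problem with a convexity constraint in the prior. The solution is shown to be Lipschitz in the state and the prior and H\"older continuous in time. The numerical analysis of Ba\v{n}as, Ferrari and Randrianasolo \cite{BFR} also works with viscosity solutions.

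Later work has widened the information structure. Gensbittel and Gr\"un \cite{GG} characterized the value when each player observes a private Markov chain. De Angelis, Merkulov and Palczewski \cite{DMP} proved that a value and a saddle point exist for general filtrations, and De Angelis, Palczewski and Smith \cite{DPS} described the saddle points by martingale conditions. Particular one-dimensional games have been solved by verification, with an unknown drift in \cite{DEG} and with foresight in \cite{DHP}. To our knowledge there is no general result on the differentiability of the value, even in the model of \cite{G}.

Here we obtain the optimal regularity. We keep the hypotheses of \cite{G} on the data, namely bounded Lipschitz coefficients and bounded, Lipschitz, ordered payoffs. We allow any space of scenarios and any two flows of information about the scenario. In a region where the diffusion is nondegenerate, the lower payoff is semiconvex and the upper payoff is semiconcave, we show that the value is locally Lipschitz in time and $C^{1,1}$ in the state (Theorem \ref{thm:main}). The constants do not depend on the scenarios, the prior or the information of the players. The value satisfies a variational inequality almost everywhere in this region, and it is the only strong solution if the region is the whole state space (Theorem \ref{thm:strong} and Corollary \ref{cor:unique}). In particular the equation of \cite{G} holds almost everywhere in the region (Corollary \ref{cor:grun}). The three local conditions are not assumed in \cite{G}. If any one of them is dropped, the value need not be differentiable in the state.

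With complete information, $C^{1,1}$ regularity for obstacle problems is classical; see Frehse \cite{F}, Br\'ezis and Kinderlehrer \cite{BK}, and Duque \cite{Du} for regularity with two obstacles. Systems are more delicate. The estimate holds for multiple membranes (Savin and Yu \cite{SY}) but can fail in optimal switching (Aleksanyan \cite{Al}). Randomized stopping is also a form of singular control. For games between a singular controller and a stopper, Bovo, De Angelis and Issoglio \cite{BDI} obtain Sobolev regularity with every finite exponent, and Bovo and Milazzo \cite{BM} obtain finer results in dimension one. In our game the value for one prior is constrained from both sides by the values for a continuum of other priors. The obstacles are therefore no smoother, a priori, than the unknown.

Our proof uses two known ideas. One is to follow an averaged Hessian through dyadic scales, as Andersson, Lindgren and Shahgholian do in \cite{ALS}. The other is to derive quadratic growth at a contact point from a Harnack inequality, as in Caffarelli \cite{C}. The new step is to change the prior along with the scale. If the averaged Hessian varies by $\theta$ between two scales, then at a nearby point one of the players can stop with probability of order $\theta$ at almost no loss. We remove this probability from the prior and continue with what remains. At most a total probability of one can be removed, so the variations are summable.

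The scenario is always independent of the diffusion, and the payoffs are Lipschitz in time in each scenario. The models of \cite{DEG,DHP,GG} are thus outside our framework.

\section{Description of the game}

\subsection{Canonical setup and standing assumptions}

Let $B$ be the coordinate process on $\Omega=C([0,T];\R^d)$ under the Wiener measure $\PP$, and put $\cH_{t,s}=\sigma(B_r-B_t:t\le r\le s)$. The state $X=X^{t,x}$ solves
\[
dX_s=b(s,X_s)\,ds+a(s,X_s)\,dB_s,\qquad X_t=x .
\]
Its generator is $\cL=\frac12\operatorname{tr}(aa^*D_x^2)+b\cdot D_x$.

The scenarios $i$ form a measurable space $(\cI,\mathcal E)$. The information of Player $k\in\{1,2\}$ about the scenario is a right-continuous filtration $(\cG^k_s)_{s\in[0,T]}$ contained in $\mathcal E$. The scenario is drawn according to a prior $p$, independently of $B$. It is useful to let $p$ range over the set $\cM$ of all nonnegative measures on $\cI$ of mass $|p|\le1$. We write $\langle p,\phi\rangle=\int\phi_i\,p(di)$, we denote by $\alpha p$ the measure with density $\alpha$ with respect to $p$, and $\|\cdot\|$ is the total variation norm.

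The game of \cite{G} is the case where $\cI=\{1,\dots,I\}$, $\cG^1_s$ contains all subsets and $\cG^2_s$ is trivial. We call it the \emph{one-sided model}. Other choices give correlated types on both sides, a continuum of types, or private signals which arrive over time.

If Player 1 stops at $\tau$ and Player 2 at $\sigma$, then in scenario $i$ Player 1 pays Player 2
\[
\Pi_i(\tau,\sigma)=f_i(\sigma,X_\sigma)1_{\sigma<\tau}+h_i(\tau,X_\tau)1_{\tau\le\sigma,\,\tau<T}+g_i(X_T)1_{\tau=\sigma=T}.
\]
The following hypothesis is always in force.

\medskip\noindent{\bf Assumption (A)}
\begin{itemize}
\item[(i)] The maps $b:[0,T]\times\R^d\to\R^d$ and $a:[0,T]\times\R^d\to\R^{d\times d}$ are bounded and Lipschitz.
\item[(ii)] The payoffs are measurable in $i$. There is $K>0$ such that all $f_i,g_i,h_i$ are bounded by $K$ and Lipschitz with constant $K$. Moreover $f_i\le h_i$ and $f_i(T,\cdot)\le g_i\le h_i(T,\cdot)$.
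\end{itemize}
It implies
\begin{equation}\label{eq:order}
f_i(\tau\wedge\sigma,X_{\tau\wedge\sigma})\le\Pi_i(\tau,\sigma)\le h_i(\tau\wedge\sigma,X_{\tau\wedge\sigma}).
\end{equation}
The second hypothesis refers to a relatively open set $O\subset[0,T)\times\R^d$.

\medskip\noindent{\bf Assumption (B)}
\begin{itemize}
\item[(i)] The matrix $a(t,x)$ is invertible for $(t,x)\in O$.
\item[(ii)] For every $i$, the functions $f_i(t,x)+K|x|^2$ and $-h_i(t,x)+K|x|^2$ are convex in $x$ on every ball $U$ with $\{t\}\times U\subset O$.
\end{itemize}
The two payoffs may touch, and nothing beyond (A) is required of $g$ or outside $O$.

\subsection{Random stopping times}

We describe a randomized stopping time by its conditional law.

\begin{defi}
A strategy of Player $k$ from time $t$ is a probability kernel $\mu_i(\omega,\cdot)$ from $\cI\times\Omega$ to $[t,T]$ such that $(i,\omega)\mapsto\mu_i(\omega,[t,s])$ is $\cG^k_s\otimes\cH_{t,s}$-measurable for all $s\in[t,T]$. The set of these strategies is $\cT^k(t)$.
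\end{defi}

For fixed $i$ and $u\in(0,1)$, the quantile
\begin{equation}\label{eq:quantile}
\tau_i^u=\inf\{s\ge t:\mu_i([t,s])\ge u\}
\end{equation}
is a stopping time of $(\cH_{t,s})_{s\ge t}$. The player implements $\mu$ by drawing $u$ uniformly and in private. For $\mu\in\cT^1(t)$ and $\nu\in\cT^2(t)$ the expected payoff is
\[
J(t,x,p,\mu,\nu)=\int_\cI\E\Big[\iint\Pi_i(\tau,\sigma)\,\mu_i(d\tau)\,\nu_i(d\sigma)\Big]\,p(di).
\]

\subsection{An example}\label{sec:example}

The value for a fixed prior need not solve the usual double obstacle problem. Take the one-sided model with $I=2$, $T=1$ and
\[
f_1=f_2=0,\qquad h_1=t,\quad h_2=1,\qquad g_1=1,\quad g_2=0.
\]
Starting at time $t$, Player 1 pays at most $p_1t$ by stopping at once in scenario 1 and waiting in scenario 2. Player 2 receives at least $p_1t$ by waiting. So the value is $p_1t$. For $t,p_1,p_2>0$ it lies strictly between $\langle p,f\rangle$ and $\langle p,h\rangle$, and yet $(\partial_t+\cL)(p_1t)=p_1\neq0$. The defect $p_1$ is the probability with which Player 1 stops at once. We shall see that, under (B), the defect is always bounded by a multiple of such a probability.

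\section{Value of the game}

The lower and upper values are
\[
V^-(t,x,p)=\sup_{\nu\in\cT^2(t)}\inf_{\mu\in\cT^1(t)}J(t,x,p,\mu,\nu),\qquad
V^+(t,x,p)=\inf_{\mu\in\cT^1(t)}\sup_{\nu\in\cT^2(t)}J(t,x,p,\mu,\nu).
\]
Their equality is known from \cite{DMP} for completed filtrations. We include a short proof for our strategies. Like those of \cite{TV,DMP}, it rests on the minimax theorem.

\begin{prop}\label{prop:value}
Under (A) the game has a value $V:=V^-=V^+$.
\end{prop}

\begin{proof}
Fix a finite grid in $[t,T]$ which contains $t$ and $T$, and let $\lceil s\rceil$ be the first grid point in $[s,T]$. Put $Z=K\sup_s(\lceil s\rceil-s+|X_{\lceil s\rceil}-X_s|)$. By \eqref{eq:order},
\begin{align*}
\Pi_i(\tau,\sigma)&\le\Pi_i(\tau,\lceil\sigma\rceil)+Z\quad\text{if $\tau$ is a grid point},\\
\Pi_i(\tau,\sigma)&\ge\Pi_i(\lceil\tau\rceil,\sigma)-Z\quad\text{if $\sigma$ is a grid point}.
\end{align*}
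The image of a strategy under $\lceil\cdot\rceil$ is a strategy. Hence $V^+\le v^++\E Z$ and $V^-\ge v^--\E Z$, where $v^\pm$ are the upper and lower values when both players are confined to the grid. If the grid has $n$ points, the weights of the grid strategies of each player form a bounded, closed, convex subset of $L^2(p\otimes\PP)^n$. These sets are weakly compact, and $J$ is a bounded bilinear form on them, hence separately weakly continuous. Sion's theorem \cite{Si} gives $v^+=v^-$. Finally $\E Z\to0$ as the mesh tends to zero.
\end{proof}

Augmenting $\cH$ by null sets does not change the grid game, so it does not change the value. In view of \eqref{eq:quantile}, in the one-sided model $V$ is the value function of \cite{G}.

Let $\Wloc(O)$ be the space of continuous functions on $O$ whose distributional derivatives $\partial_t$, $D_x$ and $D_x^2$ are bounded on compact subsets of $O$. Our main result is the following.

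\begin{thm}\label{thm:main}
Assume (A) and (B). Then $V(\cdot,\cdot,p)\in\Wloc(O)$ for every $p\in\cM$. For each compact set $\cC\subset O$ there is a constant $c$, depending only on $a,b,T,O$ and $\cC$, such that
\begin{equation}\label{eq:main}
|\partial_tV(\cdot,\cdot,p)|+|D_x^2V(\cdot,\cdot,p)|\le cK\qquad\text{a.e. on }\cC .
\end{equation}
The gradient $D_xV$ exists everywhere in $O$, and for $(t,x),(s,y)\in\cC$ and $p,q\in\cM$,
\begin{equation}\label{eq:fit}
|D_xV(t,x,p)-D_xV(s,y,q)|\le cK\big(|x-y|+|t-s|^{1/2}+\|p-q\|^{1/2}\big).
\end{equation}
\end{thm}

Section \ref{sec:sharp} shows that $\partial_tV$ and $D^2_xV$ can be discontinuous and that $V$ need not be differentiable in $p$.

To state the variational inequality, define
\[
\cM^k_t(p)=\{\alpha p:\ \alpha:\cI\to[0,1]\text{ is $\cG^k_t$-measurable}\}.
\]
These are the measures which can remain after Player $k$ has stopped at time $t$ with some probability $1-\alpha_i$. The set $\cM^k_t(p)$ increases with $t$. For $w:[0,T]\times\R^d\times\cM\to\R$, the losses caused by such moves are the \emph{gaps}
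\begin{align*}
G^1_w(t,x;p,q)&=w(t,x,q)+\langle p-q,h(t,x)\rangle-w(t,x,p),&&q\in\cM^1_t(p),\\
G^2_w(t,x;p,q)&=w(t,x,p)-w(t,x,q)-\langle p-q,f(t,x)\rangle,&&q\in\cM^2_t(p).
\end{align*}
The mass which Player $k$ can stop without loss is
\[
\delta^k_w(t,x,p)=\sup\{|p|-|q|:\ q\in\cM^k_t(p),\ G^k_w(t,x;p,q)\le0\}.
\]
We omit the subscript when $w=V$. The variational inequality is
\begin{equation}\label{eq:VI}
G^1_w\ge0,\qquad G^2_w\ge0,\qquad -c\,\delta^2_w\le(\partial_t+\cL)w\le c\,\delta^1_w .
\end{equation}
With a single scenario this is the double obstacle problem, written as a two-sided bound in the manner of Lewy and Stampacchia \cite{LS}.

\begin{defi}
Let $w$ be bounded, and let the functions $w(\cdot,\cdot,p)$, $p\in\cM$, be equicontinuous on $[0,T]\times\R^d$ and belong to $\Wloc(O)$.
\begin{itemize}
\item[(i)] $w$ is a \emph{strong subsolution} of \eqref{eq:VI} in $O$ if $G^1_w\ge0$ in $O$ and, for each compact $\cC\subset O$, there is $c>0$ such that $(\partial_t+\cL)w\ge-c\,\delta^2_w$ a.e.\ on $\cC$ for every $p$.
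\item[(ii)] $w$ is a \emph{strong supersolution} of \eqref{eq:VI} in $O$ if $G^2_w\ge0$ in $O$ and, for each compact $\cC\subset O$, there is $c>0$ such that $(\partial_t+\cL)w\le c\,\delta^1_w$ a.e.\ on $\cC$ for every $p$.
\end{itemize}
A \emph{strong solution} is a function with both properties.
\end{defi}

\begin{thm}\label{thm:strong}
Under (A) and (B), $V$ is a strong solution of \eqref{eq:VI} in $O$.
\end{thm}

Uniqueness follows from a comparison principle, which is proved in the appendix. It requires no convexity in $p$ and no compactness of $\cM$.

\begin{thm}\label{thm:comp}
Assume (A). Let $w_1$ be a strong subsolution and $w_2$ a strong supersolution of \eqref{eq:VI} in $[0,T)\times\R^d$. If $w_1\le w_2$ at time $T$, then $w_1\le w_2$ everywhere.
\end{thm}

\begin{cor}\label{cor:unique}
Assume (A), and (B) with $O=[0,T)\times\R^d$. Then $V$ is the unique strong solution of \eqref{eq:VI} in $O$ with $w(T,x,p)=\langle p,g(x)\rangle$.
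\end{cor}

Dividing the payoffs by $K$ divides $V$ and the gaps by $K$. In Sections \ref{sec:dpp}--\ref{sec:strong} we therefore take $K=1$. There, $c$ denotes positive constants which depend only on $a,b,T$ and on the subsets of $[0,T]\times\R^d$ under consideration.

\section{Dynamic programming}\label{sec:dpp}

\subsection{First regularity properties}

The usual stability estimate for $X$ gives, for all strategies,
\begin{equation}\label{eq:lipJ}
|J(t,x,p,\mu,\nu)-J(t,y,q,\mu,\nu)|\le c|x-y|+\|p-q\| .
\end{equation}
The same bound holds for $V$. Also $|V|\le1$, and $V(t,x,\lambda p)=\lambda V(t,x,p)$ for $\lambda\in[0,1]$. The next statement is the splitting argument of \cite{AM}.

\begin{prop}\label{prop:split}
If $\alpha,\alpha'\ge0$ are $\cG^1_t$-measurable and $\alpha+\alpha'\le1$, then
\begin{equation}\label{eq:subadd}
V(t,x,(\alpha+\alpha')p)\le V(t,x,\alpha p)+V(t,x,\alpha'p).
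\end{equation}
The reverse inequality holds if they are $\cG^2_t$-measurable. For $k=1,2$, the map $\alpha\mapsto G^k(t,x;p,\alpha p)$ is nonnegative and convex on the $\cG^k_t$-measurable functions with values in $[0,1]$.
\end{prop}

\begin{proof}
Given $\mu,\mu'\in\cT^1(t)$, let $\bar\mu=(\alpha\mu+\alpha'\mu')/(\alpha+\alpha')$, with $\bar\mu=\mu$ where the denominator vanishes. Then $\bar\mu\in\cT^1(t)$, and for every $\nu$
\[
J(t,x,(\alpha+\alpha')p,\bar\mu,\nu)=J(t,x,\alpha p,\mu,\nu)+J(t,x,\alpha'p,\mu',\nu).
\]
This gives \eqref{eq:subadd}, and Player 2 is treated in the same way. Convexity of the gaps follows by homogeneity. Either player may stop at once, so \eqref{eq:order} gives
\begin{equation}\label{eq:obst}
\langle p,f(t,x)\rangle\le V(t,x,p)\le\langle p,h(t,x)\rangle .
\end{equation}
Taking $\alpha'=1-\alpha$ and applying \eqref{eq:obst} to $\alpha'p$, we get $G^k\ge0$.
\end{proof}

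\subsection{Sub- and superdynamic programming principles}

Fix $t<s\le T$, $x$ and $p$. For $\mu\in\cT^k(t)$, let $q^\mu(\omega)\in\cM^k_s(p)$ be the measure with density $i\mapsto\mu_i(\omega,[s,T])$ with respect to $p$.

\begin{thm}\label{thm:dpp}
Under (A),
\begin{align}
V(t,x,p)&\ge\inf_{\mu\in\cT^1(t)}\E\Big[\int_\cI\int_{[t,s)}h_i(\tau,X_\tau)\,\mu_i(d\tau)\,p(di)+V(s,X_s,q^\mu)\Big],\label{eq:dpp1}\\
V(t,x,p)&\le\sup_{\nu\in\cT^2(t)}\E\Big[\int_\cI\int_{[t,s)}f_i(\sigma,X_\sigma)\,\nu_i(d\sigma)\,p(di)+V(s,X_s,q^\nu)\Big].\label{eq:dpp2}
\end{align}
\end{thm}

\begin{proof}
Fix $\mu\in\cT^1(t)$ and $\epsilon>0$. The density of $q^\mu$ is $\cG'\otimes\cH_{t,s}$-measurable for some countably generated $\cG'\subset\cG^1_s$. By Fubini's theorem it is an $\cH_{t,s}$-measurable random element of the separable space $L^1(\cG',p)$. Hence there are a countable partition $(A_n)$ of $\Omega$ in $\cH_{t,s}$ and points $(y_n,q_n)$ with $|X_s-y_n|+\|q^\mu-q_n\|\le\epsilon$ a.s.\ on $A_n$. Choose $\nu^n\in\cT^2(s)$ which is $\epsilon$-optimal for $V(s,y_n,q_n)$, and set $\nu=\sum_n1_{A_n}\nu^n$. This strategy belongs to $\cT^2(t)$ and does not stop before $s$.

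The contribution of $\{\tau<s\}$ to $J(t,x,p,\mu,\nu)$ is the first term in \eqref{eq:dpp1}. Now freeze the Brownian path up to time $s$. As a function of the later increments, $\mu_i(\cdot\cap[s,T])/\mu_i([s,T])$ is a strategy $\mu'\in\cT^1(s)$; where the denominator vanishes we use the point mass at $T$. By the flow property of $X$ and \eqref{eq:lipJ}, the conditional contribution of $\{\tau\ge s\}$ on $A_n$ is
\[
J(s,X_s,q^\mu,\mu',\nu^n)\ge V(s,y_n,q_n)-c\epsilon\ge V(s,X_s,q^\mu)-c\epsilon .
\]
Thus $\sup_\nu J(t,x,p,\mu,\nu)$ is at least the expectation in \eqref{eq:dpp1}. Taking the infimum over $\mu$ proves \eqref{eq:dpp1}. Exchanging the players and using $V=V^-$ proves \eqref{eq:dpp2}.
\end{proof}

Suppose that we replace $h_i(\tau,X_\tau)$ by $h_i(s,X_s)$ and $f_i(\sigma,X_\sigma)$ by $f_i(s,X_s)$. The brackets in \eqref{eq:dpp1} and \eqref{eq:dpp2} become
\begin{equation}\label{eq:brackets}
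V(s,X_s,p)+G^1(s,X_s;p,q^\mu)\qquad\text{and}\qquad V(s,X_s,p)-G^2(s,X_s;p,q^\nu).
\end{equation}
The replacement changes the expectations by at most $c\sqrt{s-t}$. As the gaps are nonnegative, $|\E V(s,X_s,p)-V(t,x,p)|\le c\sqrt{s-t}$. Together with \eqref{eq:lipJ} this yields
\begin{equation}\label{eq:holder}
|V(t,x,p)-V(s,y,q)|\le c\big(|t-s|^{1/2}+|x-y|\big)+\|p-q\| .
\end{equation}

\subsection{The cost of waiting}

From here to the end of Section \ref{sec:strong} we assume (B). The cost of the replacement above is then much smaller.

\begin{lem}\label{lem:parab}
Let $\cC\subset O$ be compact, $(t_1,x_1)\in\cC$ and $\pi\in\cM$. Let $\phi$ be $\langle\pi,h\rangle$ or $-\langle\pi,f\rangle$. There is $\xi\in\R^d$ with $|\xi|\le|\pi|$ such that on $[t_1,T]\times\R^d$
\[
\phi(t,x)\le\phi(t_1,x_1)+\xi\cdot(x-x_1)+c|\pi|\big(|x-x_1|^2+t-t_1\big).
\]
\end{lem}

\begin{proof}
The function $\phi(t_1,x)-|\pi||x-x_1|^2$ is concave on a ball around $x_1$ whose radius depends only on $\cC$ and $O$. Take for $\xi$ a supergradient at $x_1$. This gives the inequality on that ball at time $t_1$. Since $\phi$ is Lipschitz with constant $|\pi|$, we have $|\xi|\le|\pi|$, and the inequality extends to all $x$ and $t\ge t_1$ with a larger $c$.
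\end{proof}

\begin{prop}\label{prop:step}
For each compact $\cC\subset O$ there is $\kappa>0$, depending only on $a,b,T,O,\cC$, with the following property. Let $(t,x)\in\cC$, $s=t+\eta\in[t,T]$ and $p\in\cM$. Then
\begin{equation}\label{eq:step}
-\E\Phi^2_\eta-\kappa\eta^2\le\E V(s,X_s,p)-V(t,x,p)\le\E\Phi^1_\eta+\kappa\eta^2,
\end{equation}
where
\[
\Phi^k_\eta=\sup_{q\in\cM^k_s(p)}\big\{\kappa\eta\,(|p|-|q|)-G^k(s,X_s;p,q)\big\}\in[0,\kappa\eta].
\]
\end{prop}

\begin{proof}
Note that $\Phi^k_\eta$ is a Lipschitz function of $X_s$. Let $\cC'$ be a compact neighbourhood of $\cC$ in $O$. Lemma \ref{lem:parab}, with $\pi$ the point mass at $i$, gives
\[
\E h_i(s,X^{r,y}_s)-h_i(r,y)\le c(s-r)\qquad\text{for }(r,y)\in\cC',\ r\le s .
\]
By the fourth moment bound for $X$, the process $(r,X_r)$ leaves $\cC'$ during $[t,s]$ with probability at most $c\eta^2$. The strong Markov property at the time $\tau=\tau^u_i$ of \eqref{eq:quantile} therefore yields
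\[
\E\big[(h_i(s,X_s)-h_i(\tau,X_\tau))1_{\tau<s}\big]\le c\eta\,\PP(\tau<s)+c\eta^2 .
\]
Integrate with respect to $du\,p(di)$. The term $\PP(\tau<s)$ integrates to $\E(|p|-|q^\mu|)$. By \eqref{eq:brackets}, the expectation in \eqref{eq:dpp1} is at least
\[
\E\big[V(s,X_s,p)+G^1(s,X_s;p,q^\mu)-c\eta(|p|-|q^\mu|)\big]-c\eta^2 .
\]
This proves the upper bound in \eqref{eq:step}. The lower bound follows in the same way from \eqref{eq:dpp2}, with $-f_i$ in place of $h_i$.
\end{proof}

\section{Second order estimates}

Proposition \ref{prop:step} bounds $(\partial_t+\cL)V$ in a weak sense. A bound of this kind does not control the Hessian: the function $x_1x_2\log|x|$ has bounded Laplacian. We shall use the fact that $\Phi^k_\eta$ is small unless a player can stop a large mass at a small loss.

\subsection{Averaged Hessians}

Fix a compact set $\cC\subset O$. Choose $R\in(0,1]$ such that the cylinders $[t_0,t_0+9R^2]\times\{|x-x_0|\le3R\}$ with $(t_0,x_0)\in\cC$ lie in $O$, and let $\cC'$ be their union. The matrix
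\[
\Sigma=aa^*+\min\{1,\operatorname{dist}(\cdot,\cC')\}\,\mathrm{Id}
\]
is bounded, Lipschitz and uniformly positive definite. Let $P_{t,s}$ be the transition operators of the diffusion with coefficients $b$ and $\Sigma^{1/2}$. We use the classical Gaussian estimates for uniformly elliptic diffusions with bounded Lipschitz coefficients; see \cite[Theorem 1.2]{MPZ}. They state that $P_{t,s}$ has a density $\Gamma(t,x;s,y)$, twice differentiable in $x$, such that for $0\le t<s\le T$ and $l=0,1,2$
\begin{equation}\label{eq:gauss}
|D^l_x\Gamma|\le\frac{c}{(s-t)^{(d+l)/2}}\exp\Big(-\frac{|x-y|^2}{c(s-t)}\Big),\qquad
\Gamma\ge\frac{1}{c(s-t)^{d/2}}\exp\Big(-\frac{c|x-y|^2}{s-t}\Big).
\end{equation}

Now fix $(t_0,x_0)\in\cC$. No constant below depends on this point. Put
\[
Q_r=[t_0,t_0+r^2]\times\{|x-x_0|\le r\},\qquad \varrho_r(t,x)=\max\{r,\sqrt{t-t_0},|x-x_0|\}.
\]
Started in $Q_R$, the two diffusions have the same law until they leave $Q_{2R}$, by local uniqueness for the martingale problem \cite[Section 10.1]{SV}. Hence, for bounded $\phi$,
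\begin{equation}\label{eq:local}
|P_{t,s}\phi(x)-\E\phi(X^{t,x}_s)|\le c\|\phi\|_\infty(s-t)^2\qquad\text{if }(t,x)\in Q_R,\ t\le s\le t_0+R^2 .
\end{equation}

Let $u$ be a continuous function of polynomial growth on $[t_0,T]\times\R^d$. We abbreviate $P_{t,s}[u(s,\cdot)]$ to $P_{t,s}u$. For $0<r\le2R$ define the averaged Hessian and a seminorm by
\[
H_ru=D_x^2P_{t_0,t_0+r^2}u\,(x_0),\qquad
[u]_r=\sup_{t_0\le t\le s\le T,\ x\in\R^d}\frac{|P_{t,s}u(x)-u(t,x)|}{\varrho_r(s,x)^3}.
\]
The seminorm is nonincreasing in $r$. By \eqref{eq:gauss},
\begin{equation}\label{eq:basic}
|\phi(y)|\le M\max\{r,|y-x_0|\}^3\ \text{ for all }y\quad\Longrightarrow\quad|D_x^2P_{t_0,t_0+r^2}\phi(x_0)|\le cMr .
\end{equation}

The first lemma compares two scales.

\begin{lem}\label{lem:scale}
If $0<r\le r'\le2R$, then $|H_{r'}u-H_ru|\le c\,r'[u]_r$.
\end{lem}

\begin{proof}
Suppose first that $r'\le2r$. By the semigroup property, $H_{r'}u-H_ru=D_x^2P_{t_0,t_0+r^2}\phi(x_0)$ with
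\[
\phi(y)=P_{t_0+r^2,\,t_0+r'^2}u(y)-u(t_0+r^2,y).
\]
Since $|\phi(y)|\le8[u]_r\max\{r,|y-x_0|\}^3$, the claim follows from \eqref{eq:basic}. In general, pass from $r$ to $r'$ by doubling the scale and sum the geometric series.
\end{proof}

The second lemma will compare two priors. It concerns a function which is almost touched from below by a paraboloid of opening $\theta$.

\begin{lem}\label{lem:touch}
Let $u$ be bounded, $0<r\le2R$, $(t_1,x_1)\in Q_r$ and $|\xi|\le\theta$. Put
\[
\psi(t,x)=\xi\cdot(x-x_1)+\theta\big(r^2+|x-x_1|^2+t-t_1\big).
\]
If $u\ge u(t_1,x_1)-\psi$ on $[t_1,T]\times\R^d$, then
\[
|H_ru|\le c\big(\theta+r[u]_r+r\|u\|_\infty\big).
\]
\end{lem}

\begin{proof}
\emph{Step 1: The paraboloid.}
The coefficients are bounded, so $|P_{t,s}\psi(x)-\psi(t,x)|\le c\theta(1+|x-x_1|)(s-t)$. Hence $[\psi]_r\le c\theta/r$.

We also have $|H_r\psi|\le c\theta$. For the second term of $\psi$ this is \eqref{eq:basic} with $M=6\theta/r$. For the linear term, use
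\[
\int y\,\Gamma(t_0,x;s,y)\,dy=x+\int_{t_0}^sP_{t_0,t}b(x)\,dt .
\]
As $\int D_x^2\Gamma\,dy=0$ and $b$ is Lipschitz,
\[
|D^2_xP_{t_0,t}b(x)|\le\int|D_x^2\Gamma(t_0,x;t,y)|\,|b(t,y)-b(t,x)|\,dy\le c(t-t_0)^{-1/2},
\]
which is integrable in $t$.

\emph{Step 2: Growth.}
Let $v=u-u(t_1,x_1)+\psi$ and $M=\theta/r+[u]_r+\|u\|_\infty$. Then
\[
v\ge0\ \text{ on }[t_1,T]\times\R^d,\qquad v(t_1,x_1)=\theta r^2\le Mr^3,\qquad[v]_r\le cM .
\]
The number $S=\sup_{[t_1,T]\times\R^d}v/\varrho_r^3$ is finite. We claim that $S\le cM$.

Take $(t,x)$ with $t\ge t_1$ and write $\rho=\varrho_r(t,x)$. If $\rho\ge2R$, then
\[
v(t,x)\le2\|u\|_\infty+c\theta(\rho+\rho^2)\le cM\rho^3 .
\]
If $\rho<2R$, put $s=t_0+2\rho^2<T$. The bound on $[v]_r$ gives
\begin{equation}\label{eq:two}
v(t,x)\le P_{t,s}v(x)+cM\rho^3,\qquad P_{t_1,s}v(x_1)\le cM\rho^3 .
\end{equation}
Both $s-t$ and $s-t_1$ lie in $[\rho^2,2\rho^2]$. Let $\Lambda\ge2$. For $|y-x_0|\le\Lambda\rho$, the two bounds in \eqref{eq:gauss} give $\Gamma(t,x;s,y)\le c_\Lambda\Gamma(t_1,x_1;s,y)$. For $|y-x_0|>\Lambda\rho$, we have
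\[
v(s,y)\le S|y-x_0|^3\le\frac{S|y-x_0|^4}{\Lambda\rho}.
\]
Moreover $\int|y-x_0|^4\,\Gamma(t,x;s,y)\,dy\le c\rho^4$. Since $v(s,\cdot)\ge0$, it follows that
\[
P_{t,s}v(x)\le c_\Lambda P_{t_1,s}v(x_1)+\frac{c_0S}{\Lambda}\rho^3,
\]
where $c_0\ge1$ does not depend on $\Lambda$. With \eqref{eq:two} we obtain $S\le c'_\Lambda M+c_0S/\Lambda$. The choice $\Lambda=2c_0$ proves the claim.

\emph{Step 3: Conclusion.}
Since $t_0+r^2\ge t_1$, the claim and \eqref{eq:basic} give $|H_rv|\le cMr$. Finally $H_ru=H_rv-H_r\psi$.
\end{proof}

\subsection{Almost optimal moves}

Write $V_p=V(\cdot,\cdot,p)$, and let $\kappa$ be the constant of Proposition \ref{prop:step} for $\cC'$.

\begin{defi}
For $0<\rho\le R$, we call $q$ a \emph{$\rho$-successor} of $p$ if there are $k\in\{1,2\}$ and $(t_1,x_1)\in Q_\rho$ such that
\begin{equation}\label{eq:succ}
q\in\cM^k_{t_1}(p),\qquad G^k(t_1,x_1;p,q)\le\kappa\rho^2(|p|-|q|).
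\end{equation}
For $0<r\le R$ we set
\[
N(p,r)=1+\sup\Big\{\frac{|p|-|q|}{\rho}:\ r\le\rho\le R,\ q\text{ is a $\rho$-successor of }p\Big\},
\]
and $N(p,r)=1$ for $r>R$.
\end{defi}

The function $N(p,\cdot)$ is finite and nonincreasing.

\begin{lem}\label{lem:N}
For $p\in\cM$ and $0<r\le2R$ we have $[V_p]_r\le cN(p,r)$.
\end{lem}

\begin{proof}
Let $t_0\le t\le s\le T$, $x\in\R^d$ and $\rho=\varrho_r(s,x)$. If $\rho\ge R$, then $|P_{t,s}V_p(x)-V_p(t,x)|\le2\le c\rho^3$.

Let $\rho<R$. Then $(t,x)\in Q_\rho$ and $\eta=s-t\le\rho^2$. Put $\rho'=\max\{\rho,|X^{t,x}_s-x_0|\}$, so that $(s,X^{t,x}_s)\in Q_{\rho'}$. If $\rho'\le R$, every $q$ which contributes a positive term to $\Phi^k_\eta$ is a $\rho'$-successor of $p$, and so $|p|-|q|\le N(p,r)\rho'$. If $\rho'>R$, then $|p|-|q|\le1\le\rho'/R$. In both cases
\[
\Phi^k_\eta\le\kappa R^{-1}N(p,r)\,\rho^2\rho' .
\]
Since $\E\rho'\le c\rho$, the estimates \eqref{eq:step} and \eqref{eq:local} give
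\[
|P_{t,s}V_p(x)-V_p(t,x)|\le cN(p,r)\rho^3+c\rho^4\le cN(p,r)\rho^3.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:switch}
Let $q$ be a $\rho$-successor of $p$ and let $r=2\rho$. Then
\[
|H_rV_p-H_rV_q|\le c\big(|p|-|q|+rN(p,r)+rN(q,r)\big).
\]
\end{lem}

\begin{proof}
Take $k$ and $(t_1,x_1)$ as in \eqref{eq:succ}. If $k=1$, put $u=V_q-V_p$ and $\phi=\langle p-q,h\rangle$. If $k=2$, put $u=V_p-V_q$ and $\phi=-\langle p-q,f\rangle$. For $t\ge t_1$ we have $q\in\cM^k_t(p)$, hence $u+\phi=G^k(\cdot,\cdot\,;p,q)\ge0$. By \eqref{eq:succ}, on $[t_1,T]\times\R^d$,
\[
u-u(t_1,x_1)\ge-\kappa\rho^2(|p|-|q|)-\big(\phi-\phi(t_1,x_1)\big).
\]
Lemma \ref{lem:parab} with $\pi=p-q$ shows that Lemma \ref{lem:touch} applies with $\theta=c(|p|-|q|)$. It remains to use $[u]_r\le[V_p]_r+[V_q]_r$, Lemma \ref{lem:N}, $\|u\|_\infty\le2$ and $N\ge1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

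\emph{Step 1: A chain of priors and scales.}
Let $p_0=p\in\cM$ and $r_0=r\in(0,R]$. Suppose that $p_j$ and $r_j$ are defined, and write $N_j=N(p_j,r_j)$. If $N_j\le2$, stop and put $n=j$. Otherwise $N_j-1>N_j/2$, so there are $\rho_j\in[r_j,R]$ and a $\rho_j$-successor $p_{j+1}$ of $p_j$ with
\[
\theta_j:=|p_j|-|p_{j+1}|\ge\tfrac12N_j\rho_j .
\]
Put $r_{j+1}=2\rho_j\in[2r_j,2R]$. The scale at least doubles at each step, and $N_j=1$ once $r_j>R$. So the construction stops. It satisfies
\begin{equation}\label{eq:budget}
r_jN_j\le r_{j+1}N_j\le4\theta_j\quad(j<n),\qquad r_nN_n\le4,\qquad\sum_{j<n}\theta_j=|p_0|-|p_n|\le1 .
\end{equation}

\emph{Step 2: Summation.}
For $j<n$, Lemmas \ref{lem:scale}, \ref{lem:N} and \ref{lem:switch} give
\begin{align*}
|H_{r_j}V_{p_j}-H_{r_{j+1}}V_{p_j}|&\le c\,r_{j+1}N_j,\\
|H_{r_{j+1}}V_{p_j}-H_{r_{j+1}}V_{p_{j+1}}|&\le c\,(\theta_j+r_{j+1}N_j+r_{j+1}N_{j+1}).
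\end{align*}
By \eqref{eq:budget}, the right-hand sides sum over $j<n$ to at most $c$. At the end of the chain, $N_n\le2$ implies $|H_{r_n}V_{p_n}-H_{2R}V_{p_n}|\le c$. Also $|H_{2R}V_{p_n}|\le c$, by \eqref{eq:gauss} and $|V|\le1$. We have proved
\begin{equation}\label{eq:hess}
|D_x^2P_{t_0,t_0+r^2}V_p\,(x_0)|\le c\qquad\text{for all }(t_0,x_0)\in\cC,\ 0<r\le R,\ p\in\cM .
\end{equation}

\emph{Step 3: Passage to the limit.}
The operators $P_{t,s}$ are the same for all points of $\cC$. By \eqref{eq:holder}, $P_{t_0,t_0+r^2}V_p\to V_p(t_0,\cdot)$ uniformly as $r\to0$. So \eqref{eq:hess} shows that $V_p(t_0,\cdot)$ is differentiable with a $c$-Lipschitz gradient on each open ball $U$ with $\{t_0\}\times U\subset\cC$. Apply this to a compact neighbourhood of $\cC$ in $O$, and recall that $V_p$ is globally Lipschitz in $x$. We obtain
\begin{equation}\label{eq:taylor}
|V_p(s,y)-V_p(s,x)-D_xV_p(s,x)\cdot(y-x)|\le c|y-x|^2\qquad\text{for }(s,x)\in\cC,\ y\in\R^d .
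\end{equation}
Let $(t,x),(s,x)\in\cC$ with $t<s$. Then \eqref{eq:taylor} gives $|\E V_p(s,X^{t,x}_s)-V_p(s,x)|\le c(s-t)$. With \eqref{eq:step} we conclude that $|V_p(s,x)-V_p(t,x)|\le c(s-t)$. As $\cC$ is arbitrary, \eqref{eq:main} follows.

Since $D_xV$ is bounded, it suffices to prove \eqref{eq:fit} when its right-hand side is small. The dependence on $x$ has been dealt with. Put $\epsilon^2=|t-s|+\|p-q\|$. Near $x$, the function $V_p(t,\cdot)-V_q(s,\cdot)$ is bounded by $c\epsilon^2$ and has a $c$-Lipschitz gradient. A difference quotient with step $\epsilon$ shows that its gradient at $x$ is at most $c\epsilon$. \qed

\section{Strong solution property}\label{sec:strong}

\subsection{Proof of Theorem \ref{thm:strong}}

We first pass from almost optimal moves to optimal ones.

\begin{lem}\label{lem:closed}
Let $t_n\downarrow t$, $x_n\to x$ and $q_n\in\cM^k_{t_n}(p)$. If $G^k(t_n,x_n;p,q_n)\to0$, then
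\[
\limsup_n\,(|p|-|q_n|)\le\delta^k(t,x,p).
\]
\end{lem}

\begin{proof}
Write $q_n=\alpha_np$, with $\alpha_n$ measurable for $\cG^k_{t_n}$. Pass to a subsequence which realizes the upper limit and along which $\alpha_n$ converges weakly in $L^2(p)$. By Mazur's lemma there are convex combinations $\beta_n$ of $\alpha_n,\alpha_{n+1},\dots$ which converge to the weak limit in $L^2(p)$ and $p$-a.e. The version $\alpha=\limsup_n\beta_n$ of the limit is $\cG^k_t$-measurable, by right-continuity.

For $l\ge n$ the function $\alpha_l$ is $\cG^k_{t_n}$-measurable. Proposition \ref{prop:split} and \eqref{eq:holder} give
\[
G^k(t_n,x_n;p,\beta_np)\le\sup_{l\ge n}G^k(t_n,x_n;p,q_l)\longrightarrow0 .
\]
Using \eqref{eq:holder} again, $G^k(t,x;p,\alpha p)=0$. Finally $|\alpha p|=\lim_n|q_n|$.
\end{proof}

Boundedness and equicontinuity of $V$, the property $V_p\in\Wloc(O)$ and the inequalities $G^k\ge0$ are already known. It remains to bound $(\partial_t+\cL)V_p$.

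Fix $p$ and a compact set $\cC\subset O$. Almost every $(t,x)\in\cC$ has $t>0$ and is a Lebesgue point of $\partial_tV_p$ and $D^2_xV_p$ with respect to parabolic cylinders. At such a point consider
\[
v_\epsilon(s,y)=\epsilon^{-2}\big(V_p(t+\epsilon^2s,x+\epsilon y)-V_p(t,x)-\epsilon D_xV_p(t,x)\cdot y\big).
\]
By Theorem \ref{thm:main}, these functions are locally equi-Lipschitz and $|v_\epsilon(0,y)|\le c|y|^2$. Their derivatives $\partial_s$ and $D_y^2$ converge in $L^1_{\mathrm{loc}}$ to constants. Hence, locally uniformly,
\[
v_\epsilon(s,y)\longrightarrow s\,\partial_tV_p(t,x)+\tfrac12D_x^2V_p(t,x)y\cdot y .
\]
So $V_p$ has a second order parabolic Taylor expansion at $(t,x)$. Since $V_p$ is bounded and $\E|X_{t+\eta}-x|^4\le c\eta^2$, this implies
\begin{equation}\label{eq:gen}
\lim_{\eta\downarrow0}\frac{\E V_p(t+\eta,X_{t+\eta})-V_p(t,x)}{\eta}=(\partial_t+\cL)V_p(t,x).
\end{equation}

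Let $\eta_n\downarrow0$ and fix a path of $X$. Choose $q_n$ which attains the supremum $\Phi^k_{\eta_n}$ up to $\eta_n^2$. Its gap is at most $\kappa\eta_n+\eta_n^2$, and $\Phi^k_{\eta_n}/\eta_n\le\kappa(|p|-|q_n|)+\eta_n$. By Lemma \ref{lem:closed},
\[
\limsup_n\Phi^k_{\eta_n}/\eta_n\le\kappa\,\delta^k(t,x,p).
\]
These ratios lie in $[0,\kappa]$. Fatou's lemma, \eqref{eq:step} and \eqref{eq:gen} now give
\[
-\kappa\,\delta^2(t,x,p)\le(\partial_t+\cL)V_p(t,x)\le\kappa\,\delta^1(t,x,p),
\]
which completes the proof. \qed

\subsection{The one-sided model}

Let $I\ge2$, let $\Delta(I)$ be the simplex of priors, and put
\[
F=\max\Big\{\min\big\{-(\partial_t+\cL)V,\ V-\langle p,f\rangle\big\},\ V-\langle p,h\rangle\Big\}.
\]
The equation which $V$ solves in the viscosity sense in \cite{G} is
\begin{equation}\label{eq:grun}
\max\big\{F,\ -\lambda_{\min}(p,D^2_pV)\big\}=0 .
\end{equation}
For $p$ in the interior of $\Delta(I)$, $\lambda_{\min}$ is the least eigenvalue on the tangent space of the simplex.

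\begin{cor}\label{cor:grun}
In the one-sided model assume (A) and (B). For every $p\in\Delta(I)$ and a.e.\ $(t,x)\in O$ we have $F\le0$, and $F=0$ unless $p$ lies in an open segment of $\Delta(I)$ on which $V(t,x,\cdot)$ is affine. Consequently \eqref{eq:grun} holds a.e.\ in $O\times\Delta(I)$, where $D^2_pV$ is the Alexandrov Hessian of the convex function $V(t,x,\cdot)$.
\end{cor}

\begin{proof}
We suppress $(t,x)$. The set $\cM^2_t(p)$ consists of multiples of $p$, so $\delta^2=0$ where $V(p)>\langle p,f\rangle$. Theorem \ref{thm:strong} and \eqref{eq:obst} give $F\le0$ a.e. They also give $F=0$ a.e.\ on the set where $V(p)=\langle p,h\rangle$ or $\delta^1=0$.

Suppose that $V(p)<\langle p,h\rangle$ and $\delta^1>0$. Then some $q\ne p$ has zero gap, and
\[
V(p)\le V(q)+V(p-q)\le V(q)+\langle p-q,h\rangle=V(p).
\]
Both inequalities are equalities. The second shows that $p-q$ is not a multiple of $p$. Thus $q/|q|$ and $(p-q)/|p-q|$ are distinct points of $\Delta(I)$ with $p$ strictly between them. By convexity, the first equality shows that $V$ is affine on the segment which joins them.

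Where the Alexandrov Hessian exists it is nonnegative, and on such a segment its least eigenvalue is zero. So \eqref{eq:grun} follows from Alexandrov's and Fubini's theorems.
\end{proof}

\section{Rougher payoffs and sharpness}

\subsection{Payoffs of class $C^{1,\gamma}$}

Because \eqref{eq:main} is linear in $K$, smooth fit extends to less regular payoffs.

\begin{cor}
Assume (A) and (B)(i), and let $0<\gamma<1$. Suppose that $D_xf_i$ and $D_xh_i$ exist in $O$ and are $\gamma$-H\"older in $x$, uniformly in $i$ and $t$. Then $D_xV$ exists in $O$ and is $\gamma$-H\"older in $x$ on compact subsets of $O$, uniformly in $t$, in $p$ and in the information structure.
\end{cor}

\begin{proof}
Take a smooth function $\chi:O\to[0,1]$ with compact support which equals one on a neighbourhood $O'$ of a given point. Let $\varphi_\epsilon$ be an even, nonnegative mollifier in $x$ of width $\epsilon$. Replace $f_i$ by $(1-\chi)f_i+\chi\,(f_i*\varphi_\epsilon)$, and $h_i$ likewise. For small $\epsilon$ the new payoffs differ from the old ones by $O(\epsilon^{1+\gamma})$, and hence so does the value. They satisfy (A), and (B) on $O'$, with $K=O(\epsilon^{\gamma-1})$. By Theorem \ref{thm:main}, locally in $O'$,
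\[
|V(t,x+y,p)+V(t,x-y,p)-2V(t,x,p)|\le C\big(\epsilon^{1+\gamma}+\epsilon^{\gamma-1}|y|^2\big).
\]
With $\epsilon=|y|$ this is the characterization of $C^{1,\gamma}$ by second differences \cite[Chapter V]{St}.
\end{proof}

\subsection{Sharpness}\label{sec:sharp}

In the following examples $d=T=1$, $b=0$ and $|p|=1$. We take $a=1$ except in the last one.

\emph{The value need not be differentiable in $t$ or $p$.} In the one-sided model with $I=2$, let $f_i=1-t$, $h_i=1$, $g_1=1$ and $g_2=0$. Player 1 gains nothing by stopping, and $V=\max\{1-t,p_1\}$.

\emph{The Hessian need not be continuous.} Take one scenario, $m=(1-\pi/4)/\sqrt2$, $f=\sin x-m$ and $h=\sin x+m$. Let $g=x/\sqrt2$ on $[-\pi/4,\pi/4]$ and $g=f$ on $[\pi/4,3\pi/4]$, and extend by $g(x+\pi)=-g(x)$. Then $g\in C^{1,1}$, $f\le g\le h$ and $-1_{\{g=f\}}\le g''\le1_{\{g=h\}}$ a.e. By Corollary \ref{cor:unique}, $V=g$ at all times. Its second derivative jumps at $\pi/4$, although $f$ and $h$ are smooth.

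\emph{No part of (B) can be dropped.} Again take one scenario. If $f=h=g=\min\{|x|,1\}$, then $V=g$ has a kink at the origin, near which only the condition on $h$ fails. Changing the sign gives an example where only the condition on $f$ fails. Finally, for $a=0$ and the smooth payoffs $f=1-t$, $h=1$, $g=\sin^2x$, the value $\max\{1-t,\sin^2x\}$ is not differentiable in $x$.

\section{Appendix: Comparison}

We prove Theorem \ref{thm:comp}. Put $O=[0,T)\times\R^d$ and $\zeta(t,x)=e^{\lambda(T-t)}(1+|x|^2)$, with $\lambda$ so large that $(\partial_t+\cL)\zeta\le-1$. Suppose that $w_1>w_2$ somewhere. For small $\eta>0$ the function
\[
\Psi(t,x,p)=w_1(t,x,p)-w_2(t,x,p)-\eta\zeta(t,x)-\eta|p|
\]
has a finite supremum $M>0$. By equicontinuity, $\sup_p\Psi$ is continuous in $(t,x)$. It is negative at $t=T$ and tends to $-\infty$ as $|x|\to\infty$. So $\{\sup_p\Psi\ge M/2\}$ is a compact subset of $O$. Let $\cC$ be a compact neighbourhood of it in $O$, and let $c$ be a constant which serves for both $w_1$ and $w_2$ on $\cC$.

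Fix $0<\epsilon<\min\{M/2,\eta^2/(4c)\}$. Choose $p$ such that the maximum of $\Psi(\cdot,\cdot,p)$ exceeds $M-\epsilon$, and let $(\bar t,\bar x)$ be a maximum point. Then $\Psi(\cdot,\cdot,p)>M-\epsilon$ on a neighbourhood $\mathcal N\subset\cC$ of this point.

Let $(t,x)\in\mathcal N$ and let $q\in\cM^1_t(p)$ satisfy $G^1_{w_2}(t,x;p,q)\le0$. Since $G^1_{w_1}\ge0$, we have $(w_1-w_2)(t,x,q)\ge(w_1-w_2)(t,x,p)$. Therefore
\[
M\ge\Psi(t,x,q)\ge\Psi(t,x,p)+\eta(|p|-|q|)>M-\epsilon+\eta(|p|-|q|).
\]
Thus $\delta^1_{w_2}(\cdot,\cdot,p)\le\epsilon/\eta$ on $\mathcal N$. In the same way $G^2_{w_2}\ge0$ gives $\delta^2_{w_1}(\cdot,\cdot,p)\le\epsilon/\eta$ on $\mathcal N$. The sub- and supersolution inequalities now yield
\[
(\partial_t+\cL)\Psi(\cdot,\cdot,p)\ge\eta-\frac{2c\epsilon}{\eta}\ge\frac\eta2\qquad\text{a.e. on }\mathcal N .
\]

Take a small cylinder $Q=[\bar t,\bar t+r]\times\{|x-\bar x|\le r\}$ in the relative interior of $\mathcal N$. Mollify $\Psi(\cdot,\cdot,p)$ with kernels which average over later times. The resulting smooth functions $\Psi_n$ converge to it uniformly on $Q$. Its derivatives are locally bounded and the coefficients are continuous, so $(\partial_t+\cL)\Psi_n\ge\eta/4$ on $Q$ for large $n$. Let $\tau$ be the exit time of $(s,X^{\bar t,\bar x}_s)$ from $Q$. It\^o's formula for $\Psi_n$ gives, in the limit,
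\[
\E\Psi(\tau,X^{\bar t,\bar x}_\tau,p)\ge\Psi(\bar t,\bar x,p)+\frac\eta4\,\E(\tau-\bar t)>\Psi(\bar t,\bar x,p).
\]
This contradicts the choice of $(\bar t,\bar x)$. \qed

\begin{thebibliography}{99}\small

\bibitem{Al} G.~Aleksanyan, Optimal regularity in the optimal switching problem, arXiv:1410.1736.

\bibitem{ALS} J.~Andersson, E.~Lindgren and H.~Shahgholian, Optimal regularity for the no-sign obstacle problem, \emph{Comm. Pure Appl. Math.} 66 (2013).

\bibitem{AM} R.~J.~Aumann and M.~B.~Maschler, \emph{Repeated Games with Incomplete Information}, MIT Press, 1995.

\bibitem{BFR} \v{L}.~Ba\v{n}as, G.~Ferrari and T.~A.~Randrianasolo, Numerical approximation of Dynkin games with asymmetric information, arXiv:2312.01847.

\bibitem{BDI} A.~Bovo, T.~De Angelis and E.~Issoglio, Variational inequalities on unbounded domains for zero-sum singular-controller vs.\ stopper games, arXiv:2203.06247.

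\bibitem{BM} A.~Bovo and A.~Milazzo, Global regularity of the value function in a stopper vs.\ singular-controller game, arXiv:2506.19129.

\bibitem{BK} H.~Br\'ezis and D.~Kinderlehrer, The smoothness of solutions to nonlinear variational inequalities, \emph{Indiana Univ. Math. J.} 23 (1974).

\bibitem{C} L.~A.~Caffarelli, The obstacle problem revisited, \emph{J. Fourier Anal. Appl.} 4 (1998).

\bibitem{CR} P.~Cardaliaguet and C.~Rainer, Stochastic differential games with asymmetric information, \emph{Appl. Math. Optim.} 59 (2009).

\bibitem{DEG} T.~De Angelis, E.~Ekstr\"om and K.~Glover, Dynkin games with incomplete and asymmetric information, \emph{Math. Oper. Res.} 47 (2022).

\bibitem{DHP} T.~De Angelis, D.~Hobson and J.~Palczewski, Perfect Bayesian equilibrium in a zero-sum stopping game with asymmetric foresight, arXiv:2611.37163.

\bibitem{DMP} T.~De Angelis, N.~Merkulov and J.~Palczewski, On the value of non-Markovian Dynkin games with partial and asymmetric information, \emph{Ann. Appl. Probab.} 32 (2022).

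\bibitem{DPS} T.~De Angelis, J.~Palczewski and J.~Smith, Martingale theory for Dynkin games with asymmetric information, arXiv:2510.15616.

\bibitem{Du} L.~Duque, The double obstacle problem on non divergence form, arXiv:1709.07072.

\bibitem{F} J.~Frehse, On the regularity of the solution of a second order variational inequality, \emph{Boll. Un. Mat. Ital.} (4) 6 (1972).

\bibitem{GG} F.~Gensbittel and C.~Gr\"un, Zero-sum stopping games with asymmetric information, \emph{Math. Oper. Res.} 44 (2019).

\bibitem{G} C.~Gr\"un, On Dynkin games with incomplete information, \emph{SIAM J. Control Optim.} 51 (2013); arXiv:1207.2320.

\bibitem{LS} H.~Lewy and G.~Stampacchia, On the smoothness of superharmonics which solve a minimum problem, \emph{J. Analyse Math.} 23 (1970).

\bibitem{MPZ} S.~Menozzi, A.~Pesce and X.~Zhang, Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift, \emph{J. Differential Equations} 272 (2021); arXiv:2006.07158.

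\bibitem{SY} O.~Savin and H.~Yu, On the multiple membranes problem, arXiv:1801.05523.

\bibitem{Si} M.~Sion, On general minimax theorems, \emph{Pacific J. Math.} 8 (1958).

\bibitem{St} E.~M.~Stein, \emph{Singular Integrals and Differentiability Properties of Functions}, Princeton University Press, 1970.

\bibitem{SV} D.~W.~Stroock and S.~R.~S.~Varadhan, \emph{Multidimensional Diffusion Processes}, Springer, 1979.

\bibitem{TV} N.~Touzi and N.~Vieille, Continuous-time Dynkin games with mixed strategies, \emph{SIAM J. Control Optim.} 41 (2002).

\end{thebibliography}

\end{document}
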